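# The pricing problem in logistics network design with vendor managed inventory: faster algorithms and a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vendor managed inventory; Multi-echelon inventory; Column generation; Fine-grained complexity

## Abstract

In this paper, we study the pricing problem in the branch-and-price method of Shu et al. (2012) for network design with vendor managed inventory. They solve it in $O(n^2\log n)$ time per warehouse, where $n$ is the number of retailers. Under their assumptions, and counting arithmetic operations and square roots at unit cost, we solve it exactly in $O(n^2)$ time. If a relative tolerance $\varepsilon$ is allowed on the inventory cost alone, we solve it in $O(n\varepsilon^{-1/2}\log^3 n)$ time. For general nonnegative dual values, both bounds are optimal up to a factor $n^{o(1)}$, unless Max-SAT with clauses of unbounded width can be solved exponentially faster than by exhaustive search. We also solve the problem with one additional nondecreasing concave warehouse cost exactly, in $O(n^2\log^3 n)$ expected time.

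## 1. Introduction

Under vendor managed inventory (VMI), one supplier controls the stock at its warehouses and retailers. The supplier can therefore choose warehouse locations, retailer assignments, sale prices, and replenishment policies together. Shu et al. (2012) formulate these decisions as a set-packing model and solve it by branch-and-price. Each iteration of their method solves a pricing problem for every potential warehouse. This problem selects a set of retailers, a common sale price, and reorder intervals at both echelons. Their main result is that it can be solved in $O(n^2\log n)$ time.

We improve this result in four respects.

First, we give an exact deterministic algorithm that uses $O(n^2)$ time and $O(n)$ space.

Second, we give a deterministic $O(n\varepsilon^{-1/2}\log^3 n)$ algorithm whose column is worth at least as much as the best column would be if inventory costs were multiplied by $1+\varepsilon$. The inventory cost in the model is itself accurate only to about 2%. For any fixed tolerance, the running time thus becomes nearly linear, whatever the magnitudes of the data.

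Third, we show that a polynomial improvement of either bound, valid for all nonnegative dual values, would solve Max-SAT on $N$ variables in $2^{(1-\Omega(1))N}$ time, even with clauses of unbounded width. If no such algorithm exists, the exponent of the exact problem is 2, and the exponent for $\varepsilon=n^{-2\xi}$ is $1+\xi$ for every rational $\xi\in(0,1]$.

Fourth, we handle a nondecreasing concave operating cost or safety stock cost exactly, in $O(n^2\log^3 n)$ expected time.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 develops the two algorithms, and Section 5 proves the lower bound. Section 6 treats the concave cost, and Section 7 concludes.

## 2. Literature review

One stream of research integrates location and inventory decisions when all demand must be served. Shen et al. (2003) and Shu et al. (2005) apply column generation to single-echelon risk-pooling models. Teo and Shu (2004) incorporate the two-echelon cost of Roundy (1985) and solve their pricing problem, which has no sale price decision, in $O(n\log n)$ time. Romeijn et al. (2007) add safety stock and congestion costs.

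A second stream lets the supplier choose its customers. Geunes et al. (2004) study market choice with economic ordering. Zhang (2001) and Shen (2006) study location models with reserve prices. Shu et al. (2012) combine reserve prices with two-echelon inventory. Theirs is the closest work to ours, and we know of no later improvement of their bound.

Conditional lower bounds form a third stream, and several of their customary hypotheses have recently been refuted. Alman and Vassilevska Williams (2026) give a truly subquadratic algorithm for 3SUM. Subexponential algorithms have been announced for $k$-SAT with fixed $k$ (see Gaspers, 2026). Alman et al. (2026) solve Max-$k$-SAT in $2^{(1-\delta_k)N}$ time up to polynomial factors, with a saving $\delta_k$ that tends to zero as $k$ grows. We therefore reduce from Max-SAT with unbounded clause width. To our knowledge, no fixed saving is known for it, or even for satisfiability with polynomially many clauses of unbounded width.

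We credit the general techniques that we borrow where they are used.

## 3. Model development

### 3.1. Notations and assumptions

We fix a warehouse $w$ and suppress its index where possible. The retailers are $1,\dots,n$, with $n\ge2$.

**Inputs and parameters**

| Symbol | Meaning |
|---|---|
| $\lambda_i>0$ | demand rate of retailer $i$ |
| $K_0,K_i>0$ | fixed ordering costs of the warehouse and retailer $i$ |
| $h_0,h_i$ | holding cost rates, with $h_i>h_0>0$ |
| $c(d_{w,0}),\ g(d_{i,w})$ | unit inbound transportation cost and unit delivery charge |
| $v_i$ | reserve price of retailer $i$ |
| $F\ge0$ | fixed cost of the warehouse |
| $u_i\ge0$ | dual value of the packing constraint of retailer $i$ |

**Decision variables**

| Symbol | Meaning |
|---|---|
| $S$ | set of retailers served |
| $p>0$ | sale price |
| $T,T_i>0$ | reorder intervals of the warehouse and retailer $i$ |

Comparisons, arithmetic operations, and square roots take unit time, as is implicit in Teo and Shu (2004) and Shu et al. (2012). We write $x^+=\max\{x,0\}$ and
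$$f_i=v_i-g(d_{i,w}),\qquad b_i=\lambda_i\big(g(d_{i,w})-c(d_{w,0})\big)-u_i .$$
Retailer $i$ is *eligible* at price $p$ if $p\le f_i$. Its revenue net of its dual value is then $\lambda_ip+b_i$. An ineligible retailer earns no revenue and need never be selected. In particular, we discard retailers with $f_i\le0$.

### 3.2. Model formulation

The inventory cost is $I(\emptyset)=0$ and, for nonempty $S$,
$$I(S)=\min_{T>0}C_S(T),\qquad C_S(T)=\frac{K_0}{T}+\sum_{i\in S}\phi_i(T),$$
where
$$\phi_i(T)=\min_{T_i>0}\Big\{\frac{K_i}{T_i}+\frac{\lambda_i(h_i-h_0)}2T_i+\frac{\lambda_ih_0}2\max(T_i,T)\Big\}.$$
A *column* is a pair $(S,p)$ in which every member of $S$ is eligible. Its *value* is $\sum_{i\in S}(\lambda_ip+b_i)-I(S)$. For $\eta>0$, define
$$Z(\eta)=\max_{(S,p)}\Big\{\sum_{i\in S}(\lambda_ip+b_i)-\eta I(S)\Big\}.$$
The pricing problem is to find a column of value $Z=Z(1)$. A column with positive reduced cost exists exactly when $Z>F$. We call a column *$\varepsilon$-optimal* if its value is at least $Z(1+\varepsilon)$.

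As usual with reserve prices, the best price for a nonempty $S$ is $\min_{i\in S}f_i$. It suffices to consider the distinct values $p_1<\dots<p_{n'}$ of the $f_i$, where $n'\le n$.

Let $\tau_i=\sqrt{2K_i/(\lambda_ih_i)}$ and $\bar\tau_i=\sqrt{2K_i/(\lambda_i(h_i-h_0))}$. Minimizing over $T_i$ gives the three cases of Roundy (1985):
$$\phi_i(T)=\begin{cases}\lambda_ih_i\tau_i,&T\le\tau_i,\\ K_i/T+\lambda_ih_iT/2,&\tau_i\le T\le\bar\tau_i,\\ \lambda_i(h_i-h_0)\bar\tau_i+\lambda_ih_0T/2,&T\ge\bar\tau_i.\end{cases}\tag{1}$$
Thus $\phi_i$ is convex and nondecreasing, with
$$\phi_i'(T)=\frac{\lambda_i}2\min\big\{h_0,\ h_i(1-\tau_i^2/T^2)^+\big\}.\tag{2}$$
Sorting the breakpoints evaluates $I(S)$ in $O(n\log n)$ time. On each piece of (1), $T\phi_i(T)$ is a polynomial of degree at most two. This gives the following property.

**Sign property.** For any constants $\alpha_0,\alpha_1,\alpha_2$, we can compute in constant time $O(1)$ points that divide $(0,\infty)$ into open intervals on each of which $\alpha_0+\alpha_1\phi_i+\alpha_2\phi_j$ has constant sign, possibly zero.

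## 4. Solution procedure

In this section, we first solve the pricing problem exactly. We then show how a tolerance leads to nearly linear time.

### 4.1. The pricing problem

Call $\lambda_ip+b_i-\phi_i(T)$ the *gain* of retailer $i$. For fixed $p$ and $T$, it is best to select the eligible retailers with positive gain. Hence
$$Z=\max\Big\{0,\ \max_k\sup_{T>0}G_k(T)\Big\},\qquad G_k(T)=\sum_{i:f_i\ge p_k}\big(\lambda_ip_k+b_i-\phi_i(T)\big)^+-\frac{K_0}T .$$
The gain is positive exactly when $T$ is below a threshold $\theta_i(p)$, which (1) yields in constant time. We set $\theta_i(p)=0$ if the gain is never positive.

Following Teo and Shu (2004), we sweep through the points $\theta_i(p_k)$, $\tau_i$, and $\bar\tau_i$ in increasing order. We stop at the largest threshold, beyond which $G_k$ is negative. Between consecutive points,
$$G_k(T)=\alpha_0-\alpha_1T-\alpha_2/T,\qquad \alpha_1\ge0,\quad\alpha_2>0 .$$
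The maximum on this interval is at the point nearest to $\sqrt{\alpha_2/\alpha_1}$, or at the right endpoint if $\alpha_1=0$. Passing a point changes one retailer's term, so the coefficients are updated in constant time.

The points $\tau_i,\bar\tau_i$ are sorted once. Each price therefore takes $O(n)$ time once its thresholds are sorted. We carry their order from one price to the next, as in kinetic sorting (cf. Basch et al., 1999). The next lemma bounds the work involved.

**Lemma 1.** *For any $i$ and $j$, the price axis splits into $O(1)$ intervals and points on each of which $\theta_j(p)-\theta_i(p)$ has constant sign.*

**Proof.** Let $q_i(T)=(\phi_i(T)-b_i)/\lambda_i$. Then $\theta_i(p)=0$ exactly when $p\le q_i(0)$. The range $p\le\max\{q_i(0),q_j(0)\}$ therefore needs at most two intervals.

Above this range, $\theta_i$ is strictly increasing and $q_i(\theta_i(p))=p$. Also, $p-q_j(T)$ has the sign of $\theta_j(p)-T$. Taking $T=\theta_i(p)$ shows that $\theta_j(p)-\theta_i(p)$ has the sign of $(q_i-q_j)(\theta_i(p))$. The sign property completes the proof. □

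**Proposition 1.** *The pricing problem can be solved exactly in $O(n^2)$ time and $O(n)$ space.*

**Proof.** Keep all retailers, eligible or not, in a list ordered by $\theta_i(p_k)$, with ties broken by index. To pass to $p_{k+1}$, recompute the thresholds and apply insertion sort. This takes $O(n)$ time plus constant time for each pair whose order has changed.

By Lemma 1, each pair changes order $O(1)$ times in the whole run. All the sorting thus takes $O(n^2)$ time, and so do the $n'$ sweeps. We store only the current lists and the best pair $(p_k,T)$, from which we recover $S$. □

### 4.2. Speeding up the algorithm

Let $n^{-2}\le\varepsilon\le1$. We now sweep over $T$ and treat all prices at once. The relevant values of $T$ may span an arbitrarily wide range, but each retailer needs to be updated on only a short part of it.

#### 4.2.1. Constructing a grid of reorder intervals

Put
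$$t_i=\sqrt{\tau_i^2+\frac{2K_0}{\lambda_ih_0}},\qquad \kappa=\frac1{3n^2},\qquad \rho=1+\sqrt\varepsilon,\qquad \mathcal T=\bigcup_i[\kappa t_i,t_i].$$
The first grid point is $\min\mathcal T$. The successor of a grid point $T$ is the smallest point of $\mathcal T$ that is at least $\rho T$, if there is one. Every $T^*\in\mathcal T$ then has a grid point in $(T^*/\rho,T^*]$. Each interval $[\kappa t_i,t_i]$ contains $O(\varepsilon^{-1/2}\log n)$ grid points.

Define $\hat\phi_i(T)=\phi_i(\max\{T,\kappa t_i\})$ for $T\le t_i$, and $\hat\phi_i(T)=\infty$ for $T>t_i$. Note that $\hat\phi_i\ge\phi_i$.

**Lemma 2.** *For every nonempty $S$, some grid point $T$ satisfies*
$$\frac{K_0}T+\sum_{i\in S}\hat\phi_i(T)\le(1+\varepsilon)I(S).$$

**Proof.** We first show that
$$\phi_i'(T)\le 2K_0/t_i^2\qquad\text{for }T\le\kappa t_i.\tag{3}$$
If $\tau_i^2\ge t_i^2/2$, then $T\le\tau_i$ and the derivative is zero. Otherwise $\lambda_ih_0/2<2K_0/t_i^2$, and (2) applies.

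Let $T^*$ minimize $C_S$, so that $\sum_{i\in S}(T^*)^2\phi_i'(T^*)=K_0$. For $T>t_i$, (2) gives
$$T^2\phi_i'(T)\ge\lambda_ih_0(T^2-\tau_i^2)/2>K_0.$$
Hence $T^*\le t_i$ for all $i\in S$. If $T^*\le\kappa t_i$ for all $i\in S$, then (3) would give $K_0\le2n\kappa^2K_0$, which is false. Thus $T^*\in\mathcal T$. Choose a grid point $T\in(T^*/\rho,T^*]$.

We next use the classical insensitivity argument for economic order intervals. Multiplying all optimal intervals by $x$ changes the cost to $\alpha/x+\alpha'x$, where $\alpha$ and $\alpha'$ are the optimal ordering and holding costs. This is smallest at $x=1$, so $\alpha=\alpha'=I(S)/2$. Consequently,
$$C_S(T)\le\tfrac12(\rho+1/\rho)I(S)\le(1+\varepsilon/2)I(S).$$

For $i\in S$, the values $\hat\phi_i(T)$ and $\phi_i(T)$ differ only if $T<\kappa t_i$. By (3), the difference is then at most $2\kappa K_0/t_i\le2\kappa^2K_0/T$. Since $2n\kappa^2\le\varepsilon/4$, the differences total at most $(\varepsilon/4)C_S(T)$. Finally, $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$. □

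#### 4.2.2. Maintaining the best price

At each grid point we need the largest of the numbers
$$V_k=\sum_{i:f_i\ge p_k}\big(\lambda_ip_k+b_i-\hat\phi_i(T)\big)^+,\qquad k=1,\dots,n'.$$
Each retailer contributes an affine function of $p_k$ on an interval of indices, and zero elsewhere. We maintain these numbers with a variant of the convex hull tree of Overmars and van Leeuwen (1981), whose proof we include.

**Lemma 3.** *Starting from $V=0$, we can add $\alpha p_k+\beta$ to all $V_k$ in an interval of indices in $O(\log^2n)$ time, and find a largest $V_k$ in $O(\log n)$ time.*

**Proof.** Build a balanced binary tree on the prices. For a node $x$, let $E_x(s)$ be the maximum of $V_k+sp_k$ over its leaves. At an internal node, the function of the right child minus that of the left child is strictly increasing and has a unique zero $s_x$. The left child attains $E_x(s)$ for $s\le s_x$, and the right child attains it for $s\ge s_x$. We store $s_x$ and $E_x(s_x)$ at internal nodes, and $V_k$ at leaves. A largest $V_k$ is found by descending with $s=0$.

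Adding $\alpha p_k+\beta$ to a whole subtree replaces $E_x(s)$ by $E_x(s+\alpha)+\beta$. We subtract $\alpha$ from $s_x$, add $\beta$ to the stored value, and pass the addition to the children when they are next visited. An interval update treats $O(\log n)$ subtrees in this way. It then recomputes their $O(\log n)$ ancestors from the bottom up. It remains to recompute one node $x$ in $O(\log n)$ time.

Choose $\bar p$ strictly between the prices of its two subtrees. Starting from its children, maintain nodes $a$ and $a'$ in the left and right subtrees such that
$$E_a(s_x)=E_{a'}(s_x)=E_x(s_x).$$
The function $E_a(s)-\bar ps$ is strictly decreasing, the function $E_{a'}(s)-\bar ps$ is strictly increasing, and they meet at the unknown $s_x$. Put $s=s_a$ and $s'=s_{a'}$. If just one of the two nodes is internal, use its breakpoint for both.

- If $E_a(s)-\bar ps\ge E_{a'}(s')-\bar ps'$, then $s_x\ge\min\{s,s'\}$. Replace an internal node attaining this minimum by its right child.
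- Otherwise $s_x\le\max\{s,s'\}$. Replace an internal node attaining this maximum by its left child.

Each step takes constant time and preserves the invariant. After $O(\log n)$ steps both nodes are leaves, and intersecting their two lines gives $s_x$ and $E_x(s_x)$. □

**Proposition 2.** *For $0<\varepsilon\le1$, an $\varepsilon$-optimal column can be found in $O(n\varepsilon^{-1/2}\log^3n)$ time.*

**Proof.** If $\varepsilon<n^{-2}$, use Proposition 1. Otherwise, sort the $t_i$, insert each retailer with cost $\phi_i(\kappa t_i)$, and visit the grid in increasing order. The term of retailer $i$ changes only at the grid points in $[\kappa t_i,t_i]$, and once afterwards. Each change needs two interval updates. There are thus $O(n\varepsilon^{-1/2}\log n)$ updates and queries, and Lemma 3 gives the time bound.

Record the pair $(k,T)$ that maximizes $V_k-K_0/T$. If the maximum is not positive, return the empty set. Otherwise return $p_k$ and the retailers that contribute positively to $V_k$. Since $\hat\phi_i\ge\phi_i$, the returned value is at least the larger of zero and the recorded maximum. By Lemma 2, this is at least $Z(1+\varepsilon)$. □

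The same algorithm decides exactly whether an improving column exists, and does so quickly unless the answer is sensitive to small changes in cost.

**Corollary 1.** *Suppose that $Z(1+\gamma)>F$ or $Z(1/(1+\gamma))\le F$ for some unknown $\gamma\in(0,1]$. Then we can decide whether $Z>F$, and find a column with positive reduced cost if one exists, in $O(\min\{n^2,\ n\gamma^{-1/2}\log^3n\})$ time.*

**Proof.** Take $\varepsilon=1,1/4,1/16,\dots$ in turn. Proposition 2 gives a column of value $Z^-\in[Z(1+\varepsilon),Z]$. After all ordering and holding costs are divided by $1+\varepsilon$, it gives a value $Z^+\in[Z,Z(1/(1+\varepsilon))]$. Stop when $Z^->F$ or $Z^+\le F$. This happens at the latest when $\varepsilon\le\gamma$, and the time bounds form a geometric series. Interleaving with the algorithm of Proposition 1 gives the minimum. □

## 5. A conditional lower bound

In this section, we first show that the pricing problem can simulate the following *table problem*. We then encode Max-SAT in it.

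The data are an integer $m\ge2$, positive integers $s_1=1,s_2,\dots,s_M$ with maximum $\bar s$, and tables $\chi_c:\{0,\dots,L\}\to\{0,1\}$ for $c=1,\dots,M$. Here $L=2\bar sm$ and $\chi_c(0)=0$. An integer pair $(k,j)$ is *admissible* if $1\le k\le m$ and $0\le k+s_cj\le L$ for every $c$. We seek
$$\mathrm{OPT}=\max_{(k,j)\text{ admissible}}\ \sum_{c=1}^M\chi_c(k+s_cj).$$

The sale price will represent $k$, and the warehouse interval will represent $j$. Because that interval is continuous, we put $\mu=16M\bar s^2$ and define, for real $y$,
$$\Omega(k,y)=\sum_c\ \max_{t\in\{0,\dots,L\}}\big[\chi_c(t)-\mu(k+s_cy-t)^2\big].$$

**Lemma 4.** *For $k\in\{1,\dots,m\}$ and real $y$, we have $\Omega(k,y)\le\mathrm{OPT}$. Equality holds at an optimal admissible pair.*

**Proof.** Since $\mathrm{OPT}\ge0$, we may assume $\Omega(k,y)\ge0$. The maximizers $t_c$ then satisfy $|k+s_cy-t_c|\le\sqrt{M/\mu}=1/(4\bar s)$. The integer $j=t_1-k$ has $|y-j|\le1/(4\bar s)$. Hence $|k+s_cj-t_c|\le1/2$, which forces $t_c=k+s_cj$ for every $c$. This proves the inequality. Choosing $t=k+s_cj$ in each term proves the equality. □

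### 5.1. Constructing the retailers

Set $h_0=1$ and
$$A=\mu\sum_cs_c^2,\qquad D=2\mu\sum_cs_c,\qquad y_0=\frac{Dm}{2A},\qquad R=12\bar s^2m,$$
$$T_0=20\bar sR,\qquad T_-=T_0+4R,\qquad T_+=T_0+5R .$$
Then $D\le2A$ and $m/\bar s\le y_0\le m$. Call $[T_-,T_+]$ the *window*. On it, define
$$x(T)=\frac{(T-T_0)^2}T,\qquad x_\pm=x(T_\pm),\qquad y=x_+-x(T)-y_0 .$$
We have
$$x_+-x_-=\frac{R(9\bar s+1)}{(4\bar s+1)(5\bar s+1)}\ge\frac R{4\bar s}\ge L+m.\tag{4}$$
As $T$ crosses the window, $y$ is always at least $-y_0$ and takes every value in $[-y_0,L]$. This range includes every admissible $j$.

A retailer of *type* $(\lambda,s,\tau)$ has $\lambda_i=\lambda$, $h_i=2s$, and $K_i=\lambda s\tau^2$, so that $\tau_i=\tau$. We use only $1\le s\le\bar s$ and $\tau\ge T_0$. Then
$$\bar\tau_i=\tau\sqrt{2s/(2s-1)}\ge T_0\big(1+1/(4\bar s)\big)=T_+.$$
On the window, (1) therefore reads
$$\phi_i(T)=2\lambda s\tau+\lambda s\,\frac{((T-\tau)^+)^2}T.\tag{5}$$
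When $\tau=T_0$, the gain has the form $\lambda(p+sy)+\beta$. We can prescribe the *offset* $\beta$ by choosing $b_i$. We use three classes of retailers.

**Table retailers.** For each $c$ and each $t=1,\dots,L$, create a retailer of type $(2\mu,s_c,T_0)$ with $f_i=m$ and offset
$$-\mu(2t-1)+\chi_c(t)-\chi_c(t-1).$$
This is the familiar device of making a sequence concave by subtracting a large quadratic. For fixed $c$, the gains decrease in $t$. Their positive parts therefore add up to the largest prefix sum,
$$\max_{0\le t\le L}\big[2\mu t(p+s_cy)-\mu t^2+\chi_c(t)\big].$$
Completing the square and summing over $c$, these retailers contribute at price $k$
$$\Omega(k,y)+\mu Mk^2+Dky+Ay^2.\tag{6}$$
The other two classes cancel the quadratic terms.

**Anchor retailers.** Let $\Psi(T)=A(x_+-x(T))^2=A(y+y_0)^2$ and $W(T)=T\Psi(T)$. Differentiation gives
$$\frac{W''(T)}{2A}=x(T)\Big(1+\frac{T_0}T\Big)^2-2\big(x_+-x(T)\big),\qquad W'''(T)=6A\Big(1-\frac{T_0^4}{T^4}\Big)>0 .$$
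Now $x_-=16R^2/T_-$, $x_+\le25R^2/T_-$, and $(1+T_0/T_-)^2\ge3$. Hence
$$W''(T_-)/2\ge30AR^2/T_-\ge AR/\bar s\ge2Dm.$$
Let $\omega$ be the positive measure on the window with an atom of mass $W''(T_-)/2$ at $T_-$ and with density $W'''/2$. Its total mass $\Lambda=W''(T_+)/2\le4Ax_+$ satisfies
$$2Dm\le\Lambda\le AT_+.\tag{7}$$
Choose $K_0=-T_-^2\Psi'(T_-)=2A(x_+-x_-)T_-^2x'(T_-)>0$. Taylor's formula for $W$ at $T_-$, divided by $T$, becomes
$$\Psi(T)=W'(T_-)+\frac{K_0}T+\int\frac{((T-\tau)^+)^2}T\,d\omega(\tau).\tag{8}$$

Partition the window into $AR$ cells of length $1/A$. For each cell, create an anchor of type $(\lambda,1,\tau)$ with $f_i=m$, where $\lambda$ and $\tau$ are the mass and centroid of the cell under $\omega$. Put
$$\tilde\Psi(T)=W'(T_-)+\frac{K_0}T+\sum_{i\text{ anchor}}\big(\phi_i(T)-\phi_i(0)\big).$$
The map $\tau\mapsto((T-\tau)^+)^2$ has a 2-Lipschitz derivative, and first-order errors cancel at a centroid. Thus (5), (7), and (8) give, on the window,
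$$|\tilde\Psi(T)-\Psi(T)|\le\frac{\Lambda}{A^2T_-}\le\frac2A\le\frac18.\tag{9}$$
We also have
$$\tilde\Psi'(T_-)=-2A(x_+-x_-)x'(T_-),\qquad \tilde\Psi'(T_+)\ge\Psi'(T_+)=0.\tag{10}$$
The inequality is Jensen's, applied in each cell to the concave function $\tau\mapsto1-\tau^2/T_+^2$.

**Price retailers.** Let $P(k)=\mu Mk^2+Dk(m-k)+\Lambda k$. For $l=1,\dots,m-1$, create a retailer of type $(D,1,T_0)$ with $f_i=l$ and offset $P(l+1)-P(l)$. This offset is at least $\Lambda-Dm$. By (7) and $y\ge-m$, the gain is positive on the window. At price $k$, the eligible ones are $l=k,\dots,m-1$, and they contribute
$$D(m-k)y-\mu Mk^2-\Lambda k+P(m).\tag{11}$$

Finally, put $J=6AT_+^2$ and give each anchor $b_i=2J$.

**Lemma 5.** *The instance has $m(M\bar s)^{O(1)}$ retailers, and every $S$ satisfies $I(S)\le J=m^2(M\bar s)^{O(1)}$. Moreover, $|Z-Z_0-\mathrm{OPT}|\le1/8$, where*
$$Z_0=P(m)-Ay_0^2+W'(T_-)+\sum_{i\text{ anchor}}\big(b_i-\phi_i(0)\big)$$
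*does not depend on the tables.*

**Proof.** There are $ML+AR+m-1$ retailers. Let $\sigma$ be the sum of $\lambda s$ over the table and price retailers. By (4),
$$\sigma=D(L+m-1)\le2A(x_+-x_-)\le AT_+.$$
We have $K_0/T_-\le2AT_+^2$, and each retailer has $\phi_i(T_-)\le2\lambda sT_+$. Therefore
$$I(S)\le C_S(T_-)\le2AT_+^2+2T_+(\sigma+\Lambda)\le J.$$

Fix a candidate price $k\in\{1,\dots,m\}$. Adding a missing anchor to any set raises its value by at least $2J-J>0$. Every best set thus contains all anchors. For any set $S$ that contains all anchors, (10) gives
$$C_S'(T_-)\le\big(\sigma-2A(x_+-x_-)\big)x'(T_-)\le0\le C_S'(T_+).$$
By convexity, $C_S$ attains its minimum in the window.

It follows that the best value at price $k$ is the maximum, over the window, of the sum of (6), (11), and
$$\Lambda k+\sum_{i\text{ anchor}}\big(b_i-\phi_i(0)\big)+W'(T_-)-\tilde\Psi(T).$$
The last expression is the total gain of the anchors minus $K_0/T$. By (9), replacing $\tilde\Psi$ with $\Psi=Ay^2+Dmy+Ay_0^2$ changes the sum by at most $1/8$. The sum then equals $Z_0+\Omega(k,y)$, and Lemma 4 finishes the proof. □

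**Combining instances.** Table problems that differ only in their tables share the same $K_0$, $h_0$, $J$, and $Z_0$, so we can place them at one warehouse. Take an integer $\Delta>m+\max_i|b_i|/\lambda_i$, with the maximum over all their retailers. In problem number $\nu=1,2,\dots$, replace $f_i$ by $f_i+\nu\Delta$ and $b_i$ by $b_i-\lambda_i\nu\Delta$.

At price $\nu\Delta+k$, the retailers of problem $\nu$ behave as they did at price $k$. Those of earlier problems are ineligible, and those of later problems have $\lambda_ip+b_i<0$. Thus $Z$ is the largest of the individual optima, and an optimal set has inventory cost at most $J$.

All the new $b_i$ are negative. They are realized in the model by taking $c(\cdot)$ and $g(\cdot)$ equal to the same constant and setting $u_i=-b_i$.

### 5.2. Encoding a formula

Max-SAT asks for the largest number of clauses that one assignment satisfies. Consider a formula with $N$ variables and $M_0\le2^{N/\log^4N}$ clauses of arbitrary width. We may assume that no clause mentions a variable twice.

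We first apply the width reduction of Schuler (2005), which Sakai et al. (2015) use for Max-SAT. Let $q=\lceil N/\log^3N\rceil$. While a clause has more than $q$ literals, branch in two ways: truncate it to its first $q$ literals, or set those literals false. Neither branch raises the optimum. An optimal assignment keeps its value in the first branch if it satisfies one of those literals, and in the second otherwise.

A path in this branching has at most $M_0$ steps of the first kind and $N/q$ of the second. We obtain at most $(M_0+N+1)^{N/q}=2^{o(N)}$ formulas of width at most $q$. In each, we keep decided clauses as constants and fixed variables as dummies.

Take one such formula, and fix the values of all but $N_1$ of its variables. We encode the others by residues, following Stockmeyer and Meyer (1973). Let $r=\lceil\log^2N\rceil$, and split them into $\lceil N_1/r\rceil$ blocks of at most $r$ variables. Give the blocks distinct primes in $[2^r,2^{r+1}]$. For large $N$ these exist by the prime number theorem, and trial division finds them in $2^{o(N)}$ time.

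An integer $X$ assigns to each block the last binary digits of its residue modulo that block's prime. Let $m$ be the square root of the product of the primes, rounded up. Then $m=2^{N_1/2+o(N)}$. By the Chinese remainder theorem, every assignment is encoded by some $X=k+mj$ with $1\le k\le m$ and $0\le j<m$.

The truth of clause $c$ depends only on $X$ modulo the product $Q_c$ of the primes of its blocks, and $Q_c\le2^{(r+1)q}=2^{o(N)}$. Choose $s_c\in\{1,\dots,Q_c\}$ congruent to $m$ modulo $Q_c$. Let $\chi_c(t)=1$ exactly when $t\ge1$ and the assignment encoded by $t$ satisfies $c$. Add a zero table with $s_1=1$.

For every admissible pair, $\sum_c\chi_c(k+s_cj)$ is at most the number of clauses satisfied by the assignment that $k+mj$ encodes. All pairs with $1\le k\le m$ and $0\le j<m$ are admissible and give equality. Hence $\mathrm{OPT}$ is the Max-SAT optimum for the chosen values of the fixed variables. Also $M\bar s=2^{o(N)}$, and changing those values changes only the tables.

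**Proposition 3.** *Fix rationals $0<\delta<\xi\le1$. Suppose that an $n^{-2\xi}$-optimal column can be found in $O(n^{1+\xi-\delta})$ time for all instances whose data are rationals of $O(\log n)$ bits. Then, in the same model of computation, Max-SAT with $N$ variables and at most $2^{N/\log^4N}$ clauses of arbitrary width can be solved in $2^{(1-\delta/2+o(1))N}$ time. In particular, this conclusion follows from an exact $O(n^{2-\delta})$ pricing algorithm.*

**Proof.** Take $N_1=\lfloor2\xi N/(1+\xi)\rfloor$. For each formula of reduced width, combine the $2^{N-N_1}$ table problems given by all values of the fixed variables. By Lemma 5, the resulting instance has
$$n=2^{N/(1+\xi)+o(N)},\qquad J=2^{2\xi N/(1+\xi)+o(N)}.$$
Add retailers with $\lambda_if_i+b_i<0$ until $n^{2\xi}\ge8J$. This changes neither $Z$ nor the estimate for $n$. The data, including the cell masses and centroids, are given by rational expressions of constant size. They have $O(\log n)$ bits and can be constructed in $n2^{o(N)}$ time.

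For $\varepsilon=n^{-2\xi}$, we have $Z(1+\varepsilon)\ge Z-\varepsilon J\ge Z-1/8$. The value of an $\varepsilon$-optimal column, minus $Z_0$, is therefore within $1/4$ of the formula's optimum. Since that optimum is an integer, evaluating the column determines it. Over all $2^{o(N)}$ formulas, the time is
$$2^{o(N)}n^{1+\xi-\delta}=2^{(1-\delta/(1+\xi)+o(1))N}\le2^{(1-\delta/2+o(1))N}.$$
The last assertion is the case $\xi=1$. □

For $\varepsilon=n^{-2\xi}$, Proposition 2 takes $O(n^{1+\xi}\log^3n)$ time. The upper and conditional lower exponents thus agree throughout this range of tolerances.

## 6. Extension and generalization

Shu et al. (2012) also discuss volume-dependent operating costs and safety stock costs, without stating a running time. Each subtracts a term $H(z(S))$ from the value of a column, where $z(S)=\sum_{i\in S}z_i$ and $z_i$ is a demand rate or a demand variance. We allow one such term. We assume that $z_i>0$, and that $H$ is nondecreasing, concave, zero at zero, and computable in constant time.

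Fix a candidate price $p$, keep only the eligible retailers, and put
$$r_i(T)=\big(\lambda_ip+b_i-\phi_i(T)\big)/z_i .$$
Enumerating the regions formed by these curves may examine on the order of $n^2$ sets per price, and so takes cubic time overall. We instead construct one list that has an optimal set as a prefix. The construction combines the monotonicity argument of Topkis (1978) with quicksort-based parametric search (cf. van Oostrum and Veltkamp, 2004).

A subproblem $(B,U)$ consists of retailers $B$ already selected and a disjoint set $U$ of undecided retailers. For $S\subseteq U$, let
$$\Phi_T(S)=\sum_{i\in S}z_ir_i(T)-H\big(z(B)+z(S)\big).$$
This function is supermodular, so it has a largest maximizer $S(T)$.

**Lemma 6.** *(a) If $i\in S(T)$, $j\in U$, and $r_j(T)\ge r_i(T)$, then $j\in S(T)$. (b) There are finite numbers $e_i\ge0$ such that $S(T)=\{i\in U:T\le e_i\}$ for all $T>0$.*

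**Proof.** (a) Put $y=z(B)+z(S(T))$. Optimality and concavity give
$$r_j(T)\ge r_i(T)\ge\frac{H(y)-H(y-z_i)}{z_i}\ge\frac{H(y+z_j)-H(y)}{z_j}.$$
If $j$ were missing, adding it would produce a larger maximizer.

(b) Let $T<T'$, $S=S(T)$, and $S'=S(T')$. By supermodularity, and because each $r_i$ is nonincreasing,
$$\Phi_T(S\cup S')-\Phi_T(S)\ge\Phi_T(S')-\Phi_T(S\cap S')\ge\Phi_{T'}(S')-\Phi_{T'}(S\cap S')\ge0 .$$
Hence $S'\subseteq S$. Let $e_i=\sup\{T:i\in S(T)\}$, or zero if this set is empty. It is finite because $r_i(T)\to-\infty$. If $e_i>0$, then $S(T)$ is constant just to the left of $e_i$. By continuity, that set is also a maximizer at $e_i$, so $i\in S(e_i)$. □

By part (a), sorting computes $S(T)$ in $O(|U|\log n)$ time.

**Proposition 4.** *With one additional cost $H(z(S))$ as above, a randomized algorithm always solves the pricing problem exactly and takes $O(n^2\log^3n)$ expected time.*

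**Proof.** Consider the following total order on $U$. Rank by decreasing $e_i$. Break ties by decreasing $r_i$ just to the right of the common $e_i$, and then by index. Every $S(T)$ is a prefix of this order.

We can compare a pivot $i$ with all other retailers without computing the $e_j$. By the sign property, $O(|U|)$ points divide $(0,\infty)$ into open intervals on which every $r_j-r_i$ has constant sign. Include the points $0$ and $\infty$, with $S(0)=U$ and $S(\infty)=\emptyset$. Binary search, using $O(\log n)$ computations of $S(T)$, finds consecutive points with $T'\le e_i<T''$.

Retailers in $S(T'')$ precede $i$, and those outside $S(T')$ follow it. Any other $j$ has $e_j\in[T',T'')$. If $r_j\ge r_i$ on $(T',T'')$, then $e_j\ge e_i$. This is immediate when $e_i=T'$, and follows from Lemma 6(a) at $e_i$ otherwise. The same holds with $i$ and $j$ exchanged. The sign of $r_j-r_i$ on this interval, followed by the index, therefore decides the comparison. The whole partition takes $O(|U|\log^2n)$ time.

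Choose the pivot uniformly at random. Let $U^-$ and $U^+$ be its predecessors and successors. Recurse on $(B,U^-)$ and $(B\cup U^-\cup\{i\},U^+)$, and place $i$ between the two resulting lists. The rank of the pivot is uniform in each call, so the quicksort recurrence gives $O(n\log^3n)$ expected time.

If $S(T)\subseteq U^-$, it is the largest maximizer of the first subproblem. Otherwise it contains $U^-\cup\{i\}$, and its remainder is the largest maximizer of the second. By induction, every $S(T)$ is a prefix of the output list.

Start with $B=\emptyset$ and all eligible retailers undecided. Suppose that a nonempty $S^*$ is optimal at price $p$, with warehouse interval $T^*$. The value of $S(T^*)$ is at least
$$\Phi_{T^*}(S(T^*))-K_0/T^*\ge\Phi_{T^*}(S^*)-K_0/T^*,$$
which is the value of $S^*$. Thus some prefix, possibly empty, is optimal.

To evaluate the prefixes, insert the retailers in list order. Keep the coefficient changes in (1) in a prefix-sum tree over the sorted points $\tau_i,\bar\tau_i$. Any piece of the convex function $C_S$ is then available in $O(\log n)$ time, and binary search gives $I(S)$ in $O(\log^2n)$ time. Repeating the procedure for at most $n$ prices proves the bound. □

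## 7. Conclusions and future research

We have reduced the time for exact pricing in the VMI network design model from $O(n^2\log n)$ to $O(n^2)$, and to nearly linear time for any fixed tolerance on the inventory cost. The exact worst-case gain is one logarithmic factor. By Proposition 3, a polynomial gain would give an exponentially faster algorithm for Max-SAT with unbounded clause width. One additional concave warehouse cost raises the expected time for exact pricing by only logarithmic factors.

Three questions remain. We have not determined whether an exact $o(n^2)$ algorithm exists. Our lower bound allows arbitrary nonnegative dual values, and those produced by a particular master problem might be easier. Finally, our results are analytical, and their effect on a full branch-and-price implementation has yet to be tested.

## References

Alman, J., Li, B., Pant, N., Pratt, K., Williams, R., 2026. Finding hypercliques faster than brute force. arXiv:2611.05082.

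Alman, J., Vassilevska Williams, V., 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Basch, J., Guibas, L.J., Hershberger, J., 1999. Data structures for mobile data. Journal of Algorithms 31, 1–28.

Gaspers, S., 2026. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

Geunes, J., Shen, Z.-J., Romeijn, H.E., 2004. Economic ordering decisions with market choice flexibility. Naval Research Logistics 51, 117–136.

Overmars, M.H., van Leeuwen, J., 1981. Maintenance of configurations in the plane. Journal of Computer and System Sciences 23, 166–204.

Romeijn, H.E., Shu, J., Teo, C.P., 2007. Designing two-echelon supply networks. European Journal of Operational Research 178, 449–462.

Roundy, R., 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. Management Science 31, 1416–1430.

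Sakai, T., Seto, K., Tamaki, S., 2015. Solving sparse instances of Max SAT via width reduction and greedy restriction. Theory of Computing Systems 57, 426–443.

Schuler, R., 2005. An algorithm for the satisfiability problem of formulas in conjunctive normal form. Journal of Algorithms 54, 40–44.

Shen, Z.-J., 2006. A profit-maximizing supply chain network design model with demand choice flexibility. Operations Research Letters 34, 673–682.

Shen, Z.-J., Coullard, C.R., Daskin, M.S., 2003. A joint location-inventory model. Transportation Science 37, 40–55.

Shu, J., Li, Z., Shen, H., Wu, T., Zhong, W., 2012. A logistics network design model with vendor managed inventory. International Journal of Production Economics 135, 754–761.

Shu, J., Teo, C.P., Shen, Z.-J., 2005. Stochastic transportation-inventory network design problem. Operations Research 53, 48–60.

Stockmeyer, L.J., Meyer, A.R., 1973. Word problems requiring exponential time. In: Proceedings of the Fifth ACM Symposium on Theory of Computing, pp. 1–9.

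Teo, C.P., Shu, J., 2004. Warehouse-retailer network design problem. Operations Research 52, 396–408.

Topkis, D.M., 1978. Minimizing a submodular function on a lattice. Operations Research 26, 305–321.

van Oostrum, R., Veltkamp, R.C., 2004. Parametric search made practical. Computational Geometry 28, 75–88.

Zhang, S.Z., 2001. On a profit maximizing location model. Annals of Operations Research 103, 251–260.
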